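\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\book}{\widetilde{\mathcal{C}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Effective Secrecy from a Single\\ Random Coding Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Hou and Kramer's formula for the
effective secrecy capacity of a memoryless wire-tap channel with finite
alphabets. Reliability, confusion and stealth all follow from one bound on a sum
of likelihood ratios, so that neither typical sequences nor a separate channel
coding theorem is needed. The formula assumes that the code designer chooses the
output distribution to be imitated. The version with a prescribed output
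distribution is proved as well.
\end{abstract}

\section{Introduction}

Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} found the largest rate at
which a message $M$ can be sent reliably while an eavesdropper's observation $Z^n$
satisfies $\frac1n I(M;Z^n)\to0$. This requirement is known as \emph{weak
secrecy}. The same rate is possible under \emph{strong secrecy}, i.e.,
$I(M;Z^n)\to0$ \cite{Csiszar,MW}. Hou and Kramer \cite{HK} asked in addition that
$Z^n$ resemble the product distribution $Q_Z^n$ that is seen when no message is
sent. Their \emph{effective secrecy} criterion is that
\begin{align}
\Delta&=D(P_{MZ^n}\|P_MQ_Z^n)\notag\\
&=I(M;Z^n)+D(P_{Z^n}\|Q_Z^n) \label{Delta}
\end{align}
should vanish. A small first term means \emph{confusion} and a small second term
means \emph{stealth}. They showed that the capacity is again unchanged, provided
that $Q_Z$ is chosen to suit the code.

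The usual achievability proofs, e.g., \cite{Hayashi06,BL,HK}, rest on two random
coding theorems. A \emph{channel coding} theorem shows that the receiver can decode
the whole codebook. A \emph{resolvability} theorem \cite{HV,Hayashi06,HK13} shows
that the codewords of each message imitate $Q_Z^n$. Each theorem has a proof of its
own.

We observe that one proof is enough. Suppose that one of $N$ random codewords is
sent. Let $\Lambda$ be its likelihood ratio and let $S$ be the sum of all $N$
likelihood ratios. Then
\begin{align*}
\text{equivocation}&=\E[\ln S]-\E[\ln\Lambda]\\
\text{output divergence}&=\E[\ln S]-\ln N .
\end{align*}
Jensen's inequality gives $\E[\ln S]\le\E[\ln(\Lambda+N)]$. At rates below the
mutual information $\Lambda$ dominates $N$ and the equivocation vanishes. At rates
above it $N$ dominates $\Lambda$ and the divergence vanishes. The Jensen step is
familiar from resolvability \cite{Hayashi06,HK13}. Our contribution is to let it
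serve both receivers, which removes the channel coding half of the argument.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} proves
\cite[Theorem~1]{HK}, including the converse and the cardinality bound, from the
basic properties of entropy and divergence and the inequalities of Jensen and Fano.
Section~\ref{sec:disc} compares the argument with earlier ones.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
All alphabets are finite, logarithms are natural, and rates are in nats. The
alphabet of $X$ is $\set X$. We abbreviate $X_1,\dots,X_i$ by $X^i$ and
$X_i,\dots,X_n$ by $X_i^n$, where $X^0$ and $X_{n+1}^n$ are empty. The $n$-fold
products of a distribution $Q_X$ and of a channel $Q_{Y|X}$ are $Q_X^n$ and
$Q_{Y|X}^n$. Distributions induced by a code carry the letter $P$. The binary
entropy function is $H_{\rm b}$.

\subsection{Wire-Tap Channel}
\label{sec:model}
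A code of length $n$ and rate $R\ge0$ has a message $M$ that is uniform on
$L=\lceil e^{nR}\rceil$ values. The sender transmits $X^n=f(M,W)$ over the channel
$Q^n_{YZ|X}$, where $W$ is uniform on a finite set and independent of $M$. The
receiver forms an estimate $\hat M$ from $Y^n$, with error probability
$P_e=\Pr[\hat M\ne M]$. The eavesdropper sees $Z^n$.

Let $Q_Z$ be the eavesdropper's output distribution for some input distribution
$Q_X$. We call $R$ \emph{achievable} for $Q_Z$ if for every $\xi>0$ some code of
rate $R$ has
\begin{align}
P_e\le\xi\quad\text{and}\quad\Delta\le\xi . \label{criteria}
\end{align}
(Our construction gives such codes for all large $n$.) Let $C_S(Q_Z)$ be the
supremum of these rates. As in the proof in \cite{HK}, the designer may choose
$Q_Z$, so the \emph{effective secrecy capacity} is $C_S=\sup_{Q_Z}C_S(Q_Z)$.
Replacing $\Delta$ in \eqref{criteria} by $I(M;Z^n)$ or by $\frac1nI(M;Z^n)$ defines
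the strong and the weak secrecy capacity. By \eqref{Delta},
\begin{align}
C_S\le C_{\rm strong}\le C_{\rm weak}. \label{order}
\end{align}

To prove achievability we may use any stochastic encoder $P_{X^n|M}$. Indeed, fix
$n$, a decoder, and an encoder with $\Delta<\infty$. Both $P_e$ and $\Delta$ vary
continuously with $P_{X^n|M}$ as long as its zero entries stay zero. We can
therefore make all entries rational at arbitrarily small cost. If $A$ is a common
denominator, the new encoder has the form $f(M,W)$ with $W$ uniform on $A$ values.

\section{Main Result and Proof}
\label{sec:main}

\begin{theorem}[Hou and Kramer \cite{HK}]
\label{thm:main}
For a memoryless wire-tap channel with finite alphabets, $C_S$, $C_{\rm strong}$ and
$C_{\rm weak}$ are all equal to
\begin{align}
C=\max_{Q_{VX}}\,[I(V;Y)-I(V;Z)] \label{capacity}
\end{align}
where $VXYZ\sim Q_{VX}Q_{YZ|X}$, so that $V-X-YZ$ is a Markov chain. The maximum is
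attained with $|\set V|\le|\set X|$.
\end{theorem}

\subsection{Achievability}
\label{sec:ach}
The following lemma concerns a channel with one output $B$. We will use it with
$B=Y$ and with $B=Z$.

\begin{lemma}
\label{lem}
Fix $Q_{VB}$ and positive integers $N=N(n)$ with $\frac1n\ln N\to r<\infty$. Let the
codebook $\book$ consist of $N$ independent words $V^n(j)\sim Q_V^n$. Let $J$ be
uniform on $\{1,\dots,N\}$ and independent of $\book$, and let $B^n$ be the output of
$Q_{B|V}^n$ for the input $V^n(J)$. As $n\to\infty$,
\begin{align}
h_n&=H(J|B^n\book)\to0 &&\text{if } r<I(V;B) \label{below}\\
d_n&=\E\big[D(P_{B^n|\book}\|Q_B^n)\big]\to0 &&\text{if } r>I(V;B). \label{above}
\end{align}
\end{lemma}

\begin{IEEEproof}
Define
\begin{align*}
\Lambda_j=\frac{Q_{B|V}^n(B^n|V^n(j))}{Q_B^n(B^n)},\quad
\Lambda=\Lambda_J,\quad S=\sum_{j=1}^N\Lambda_j .
\end{align*}
Since $(V^n(J),B^n)\sim Q_{VB}^n$, both $Q_B^n(B^n)$ and $\Lambda$ are positive with
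probability one. Given the codebook, the observed output has probability
$Q_B^n(B^n)S/N$, and the index $j$ has posterior probability $\Lambda_j/S$. Thus,
for $0<s\le1$,
\begin{align}
h_n=\E\Big[\ln\frac S\Lambda\Big]
&\overset{(a)}{\le}\E\Big[\ln\frac{\Lambda+N}{\Lambda}\Big]
\overset{(b)}{\le}\frac{\E[(\Lambda/N)^{-s}]}{s} \label{hbound}\\
d_n=\E\Big[\ln\frac SN\Big]
&\overset{(a)}{\le}\E\Big[\ln\frac{\Lambda+N}{N}\Big]
\overset{(b)}{\le}\frac{\E[(\Lambda/N)^{s}]}{s} \label{dbound}
\end{align}
where, in both lines,
\begin{enumerate}[(a)]
\item is the bound $\E[\ln S]\le\E[\ln(\Lambda+N)]$. Given $J$, $V^n(J)$ and $B^n$,
each unsent word still has distribution $Q_V^n$, so its $\Lambda_j$ has mean $1$.
Hence $S$ has conditional mean $\Lambda+N-1$, and Jensen's inequality applies;
\item uses $s\ln(1+x)\le\ln(1+x^s)\le x^s$ for $x\ge0$.
\end{enumerate}
Now $\Lambda$ is a product of $n$ independent copies of
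$\lambda=Q_{B|V}(B|V)/Q_B(B)$, where $VB\sim Q_{VB}$. For every real $t$ we
therefore have
\begin{align*}
\big(\E[(\Lambda/N)^t]\big)^{1/n}\to g(t)=e^{-tr}\,\E[\lambda^t].
\end{align*}
The function $g$ is a finite sum of exponentials with $g(0)=1$ and
$g'(0)=I(V;B)-r$. So for a small fixed $s>0$ we have $g(-s)<1$ if $r<I(V;B)$, and
$g(s)<1$ if $r>I(V;B)$. The corresponding bound, \eqref{hbound} or \eqref{dbound},
decays exponentially in $n$.
\end{IEEEproof}

Fix any $Q_{VX}$ and let $Q_Z$ be the output distribution it induces. The rate $R=0$
is achieved by sending $X^n\sim Q_X^n$. For $0<R<I(V;Y)-I(V;Z)$, choose $R_1$ with
\begin{align}
R_1>I(V;Z)\quad\text{and}\quad R+R_1<I(V;Y) \label{rates}
\end{align}
and put $L_1=\lceil e^{nR_1}\rceil$.

\emph{Random Code:} The codebook $\book$ is an $L\times L_1$ array of independent
words $V^n(m,k)\sim Q_V^n$.

\emph{Encoding:} The sender draws a column $K$ uniformly and independently of $M$,
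and obtains $X^n$ by passing $V^n(M,K)$ through $Q_{X|V}^n$. The channels from this
word to $Y^n$ and $Z^n$ are then $Q_{Y|V}^n$ and $Q_{Z|V}^n$.

\emph{Decoding:} The receiver selects a most probable message given $Y^n$.

\emph{Analysis:} A distribution whose largest probability is $p$ has entropy at least
$-\ln p\ge1-p$. Applied to the posterior distribution of $M$, this gives
$P_e\le H(M|Y^n)$. Every fixed codebook thus satisfies
\begin{align*}
P_e+\Delta\le H(MK|Y^n)+\frac1L\sum_{m=1}^{L}D(P_{Z^n|M=m}\|Q_Z^n).
\end{align*}
Average over $\book$. The entropy becomes $h_n$ for the whole array, with $B=Y$ and
$N=LL_1$. Each divergence becomes $d_n$ for one row, with $B=Z$ and $N=L_1$. By
\eqref{rates} and Lemma~\ref{lem},
\begin{align*}
\E[P_e+\Delta]\to0 .
\end{align*}
For each $n$ some codebook is at least as good as the average, so $R$ is achievable.
We have shown that
\begin{align}
C_S\ge C_S(Q_Z)\ge I(V;Y)-I(V;Z). \label{direct}
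\end{align}

\begin{remark}
The equalities in \eqref{hbound} and \eqref{dbound} give
\begin{align*}
d_n-h_n=nI(V;B)-\ln N .
\end{align*}
The two quantities differ by a known number, so every bound on one of them is a bound
on the other. This is why a single estimate suffices.
\end{remark}

\subsection{Converse}
\label{sec:conv}
We begin with the cardinality bound, using Carath\'eodory's argument. Consider a
$Q_{VX}$ whose weights $q_v=Q_V(v)$ are positive, and write
\begin{align*}
I(V;Y)-I(V;Z)=H(Y)-H(Z)+\sum_vq_vc_v
\end{align*}
with $c_v=H(Z|V=v)-H(Y|V=v)$. If $|\set V|>|\set X|$, then
$\sum_va_vQ_{X|V}(\cdot|v)=0$ for some real vector $a\ne0$. Choose its sign so that
$\sum_va_vc_v\ge0$. Summing over $x$ shows that $\sum_va_v=0$, so some $a_v$ is
negative. Replace $q$ by $q+\tau a$ and increase $\tau$ from zero until a weight
vanishes. This removes a letter, preserves $Q_X$, and does not decrease
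$I(V;Y)-I(V;Z)$. By repetition we reach $|\set V|\le|\set X|$. The maximum in
\eqref{capacity} hence exists by compactness, and \eqref{direct} gives $C_S\ge C$.

Next, take any code of rate $R$. Fano's inequality yields
\begin{align}
(1-P_e)\,nR\le I(M;Y^n)+H_{\rm b}(P_e). \label{fano}
\end{align}
Following \cite{CK,Kramer,HK}, we exchange $Z^n$ for $Y^n$ one letter at a time. With
$U_i=Y^{i-1}Z_{i+1}^n$,
\begin{align}
&I(M;Y^n)-I(M;Z^n)\notag\\
&\quad\overset{(a)}{=}\sum_{i=1}^n\,[I(M;U_iY_i)-I(M;U_iZ_i)]\notag\\
&\quad\overset{(b)}{=}\sum_{i=1}^n\,[I(M;Y_i|U_i)-I(M;Z_i|U_i)]
\overset{(c)}{\le}nC \label{telescope}
\end{align}
where
\begin{enumerate}[(a)]
\item is a telescoping sum, since $U_iY_i$ and $U_{i+1}Z_{i+1}$ consist of the same
variables;
\item is the chain rule;
\item holds because the channel is memoryless: given $U_i=u$, the chain
$M-X_i-Y_iZ_i$ is Markov with channel $Q_{YZ|X}$, so $M$ is a candidate for $V$ in
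\eqref{capacity}.
\end{enumerate}
From \eqref{fano} and \eqref{telescope} we obtain
\begin{align*}
(1-P_e)R\le C+\tfrac1nI(M;Z^n)+H_{\rm b}(P_e).
\end{align*}
Letting $P_e$ and $\frac1nI(M;Z^n)$ tend to zero gives $C_{\rm weak}\le C$. Together
with \eqref{order} and $C_S\ge C$, this proves Theorem~\ref{thm:main}.

\subsection{Prescribed Output Distributions}
One may prefer to regard $Q_Z$ as given. The corresponding formula (see \cite{HKB})
is not needed for Theorem~\ref{thm:main}, but the same tools prove it.

\begin{theorem}
\label{thm:fixed}
Consider a memoryless wire-tap channel with finite alphabets, and let $Q_Z$ be induced
by some input distribution. Then $C_S(Q_Z)$ is the maximum of $I(V;Y)-I(V;Z)$ over
those $Q_{VX}$ that induce $Q_Z$. The maximum is attained with $|\set V|\le|\set X|$.
\end{theorem}

\begin{IEEEproof}
The cardinality reduction preserves $Q_X$, so the maximum exists as before, and
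\eqref{direct} gives achievability. For the converse, take a code that satisfies
\eqref{criteria}. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything
else, and put $V=(M,U_T,T)$ and $XYZ=X_TY_TZ_T$. Then $V-X-YZ$ is a Markov chain with
channel $Q_{YZ|X}$, and
\begin{align}
\Delta&=-H(Z^n|M)-n\,\E[\ln Q_Z(Z)]\notag\\
&=[nH(Z)-H(Z^n|M)]+nD(P_Z\|Q_Z). \label{split}
\end{align}
Both terms in \eqref{split} are non-negative, so each is at most $\xi$. Telescoping as
in \eqref{telescope} gives
\begin{align*}
&H(Y^n|M)-H(Z^n|M)\\
&\quad=\sum_{i=1}^n\,[H(Y_i|MU_i)-H(Z_i|MU_i)]\\
&\quad=n[H(Y|V)-H(Z|V)].
\end{align*}
Since $H(Y^n)\le nH(Y)$ and $H(Z^n|M)\ge nH(Z)-\xi$, it follows that
\begin{align}
I(M;Y^n)\le n[I(V;Y)-I(V;Z)]+\xi . \label{fixedconv}
\end{align}
Reduce $V$ to at most $|\set X|$ letters, which preserves $P_Z$ and
\eqref{fixedconv}. Now let $\xi\to0$ along a sequence for which $P_{VX}$ converges.
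The limit induces $Q_Z$ because $D(P_Z\|Q_Z)\le\xi$. It satisfies
$R\le I(V;Y)-I(V;Z)$ by \eqref{fano} and \eqref{fixedconv}.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

The closest proofs are those of Hou and Kramer \cite{HK,HK13} and Hayashi
\cite{Hayashi06,Hayashi11}. In \cite{HK}, reliability comes from the coding theorem
for joint typicality decoding. Secrecy comes from step (a) of \eqref{dbound}, followed
by separate estimates for typical and atypical pairs that are carried out in
\cite{HK13}. Hayashi's exponential bounds avoid typicality, but he combines his
secrecy estimate with Gallager's bound \cite{Gallager} on the decoding error. When
written out in full, either route contains two random coding analyses.
Section~\ref{sec:ach} contains one. Once secrecy is proved, reliability costs only a
change of sign in $s$ and the inequality $1-p\le-\ln p$.

Other approaches use information spectra \cite{BL}, random binning \cite{OSRB},
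Poisson matching \cite{LA}, or convex splitting \cite{Wilde}. Among these, Li and
Anantharam \cite{LA} also derive decoding and resolvability from a common lemma, which
concerns Poisson processes. All four control secrecy through variational or trace
distance. Passing from there to \eqref{Delta} takes a rate of decay and a continuity
estimate such as \cite[Lemma~1]{Csiszar}. No such step is needed here.

We do not claim that the individual inequalities are new. Step (a) of \eqref{dbound}
is in \cite{Hayashi06,HK13}, and the use of a power $s$ in step (b) follows
\cite{Hayashi11}. R\'enyi \cite{Renyi} bounded error probability by equivocation, and
Feder and Merhav \cite{FM} proved a coding theorem for the equivocation itself.
Yassaee, Aref and Gohari \cite{YAG} analyzed decoding by applying Jensen's inequality
to the posterior probability $\Lambda/S$. Taking the logarithm first makes their step
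coincide with the resolvability step. The code is the usual wire-tap code, and
Section~\ref{sec:conv} is the standard converse with the time-sharing variable left
out. The simplification lies in the direct part, where Lemma~\ref{lem} replaces both
coding theorems.

\end{document}
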